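# Exact Feedback Capacity of the $q$-ary Ising Channel for $p\le 1/4$ and $q\le \frac14p^{-1-1/p}$, and for $p\le 1/2$ and $q\le 8$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising channel with feedback over an alphabet of size $q$, whose output is the previous input with probability $p$ and the current input otherwise. For $q\ge3$, the feedback capacity was known only at $p=1/2$ with $q\le8$. For every $p\le1/2$, we give the capacity in closed form up to an explicit alphabet size, which is always at least 8. Above that size, retransmitting every delayed symbol is suboptimal. We construct an encoder that sometimes withdraws a delayed symbol, and show that it is optimal if and only if one explicit inequality holds. For $p\le1/4$, this yields the exact capacity whenever $q\le\frac14p^{-1-1/p}$, a range that is sharp for this encoder up to a factor of four. For $p\le1/4$ and all larger $q$, we determine the capacity to within $\log\frac{q}{q-2}$.

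## I. Introduction

The feedback capacity of a unifilar finite state channel (FSC) is a multi-letter expression that can be formulated as a Markov decision process [2]. The state of this process is a distribution on the channel states. Analytic solutions are therefore rare outside the binary case.

The Ising channel of Berger and Bonomi [3] is a standard example. Elishco and Permuter [4] solved the binary channel at $p=1/2$, and Sharov and Roth [5] solved it for all $p\le1/2$. Aharoni, Sabag and Permuter [1] used reinforcement learning to conjecture a solution for the ternary channel at $p=1/2$, and then established it. They later extended their formula to $q\le8$ and gave bounds for larger alphabets [6]. The recent survey [7] reports the same range.

We extend these results in both parameters. The formula of [1], [6] becomes the middle one of three regimes. In the third regime, the optimal encoder makes a move that those schemes never make: after a symbol is delayed, it may return to the previous symbol. For $p\le1/4$, the three regimes cover all alphabets up to $\frac14p^{-1-1/p}$. This is $256$ at $p=1/4$ and $2.5\cdot10^{10}$ at $p=1/10$. We do not determine the exact capacity for $p=1/2$ and $q\ge9$.

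Our proofs use the Q-graphs and BCJR-invariant inputs of [8], [9] and the duality bound of [10], [6]. The new ingredients are the graph, its parameters, and the exact test for optimality.

Section II defines the problem, and Section III states the results. Section IV constructs the Q-graph. Section V proves the exact formulas, and Section VI treats larger alphabets. Section VII concludes.

## II. Notation and Problem Definition

### A. Notation

Logarithms are natural, $H_2$ is the binary entropy, and $Y^n=(Y_1,\dots,Y_n)$. Throughout, $0<p\le1/2$ and
$$\bar p=1-p,\qquad \alpha=\bar p/p\ge1,\qquad \gamma=p^2/\bar p,\qquad h=H_2(p).$$

### B. Ising channel

The input, output and state lie in an alphabet of size $q\ge2$. The state is $S_n=X_n$, and
$$W(y|x,s)=\bar p\,\mathbb 1\{y=x\}+p\,\mathbb 1\{y=s\}.$$
The initial state is known to both terminals, and we put $X_0=Y_0=s_0$. This is a strongly connected unifilar FSC. Let $I_N=\sum_{n=1}^N I(X_n,S_{n-1};Y_n|Y^{n-1})$.

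**Theorem 1** ([2]). The feedback capacity of a strongly connected unifilar FSC with known initial state is $C=\lim_N\frac1N\sup I_N$, where the supremum is over $\{P(x_n|s_{n-1},y^{n-1})\}_{n\le N}$.

We may allow encoders with arbitrary memory and private randomness. Replacing such an encoder by its conditional laws $P(x_n|s_{n-1},y^{n-1})$ preserves the law of each $(S_{n-1},X_n,Y^n)$. For the Ising channel,
$$I_N=H(Y^N)-h\,\mathbb E\,\#\{n\le N:X_n\ne X_{n-1}\}.\tag{1}$$

## III. Main Results

Define
$$\nu(\lambda)=1+\lambda^{1+p}-\lambda^{p-1},\qquad \beta=\big(p\,\bar p^{\,1-2p}\big)^{-1/(p^2+\bar p^2)},\qquad q_1=\nu(\alpha),\qquad q_2=\nu(\beta).$$
Since $\nu$ is increasing and $\beta>1/p>\alpha$, we have $q_1<q_2$. For $\lambda,A,u,t>0$, put
$$\sigma=\lambda^{-1-p},\qquad L=\lambda^{-1}p^{-1/p}\bar p^{\,1-\alpha^2},\qquad \eta(u,t)=\sigma p\,u^{-\bar p}(Lt)^{-\gamma},$$
$$\psi(u,t)=\sigma\Big[\bar p\,u^p+p\,u^{-\bar p}\big(A+\sigma\bar p\,t^p+\sigma p\,t^{-\bar p}\big)\Big],$$
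$$\Psi_m(\lambda,A)=\min_{u,t>0}\Big\{\max\big(\lambda^{-2},\eta(u,t)\big)+m\,\psi(u,t)\Big\}.$$

**Theorem 2.** Let $q\ge2$ and $0<p\le1/2$.

(i) If $q\le q_1$, then $C=\log\big(1+(q-1)e^{-h}\big)$.

(ii) If $q_1\le q\le q_2$, then $C=R_0$, where
$$R_0=\max_{a\in[0,1]}\frac{H_2(a)+(1-a)\log(q-1)}{1+p+\bar p\,a}.$$

(iii) If $q>q_2$, the equations
$$\Psi_{q-1}(\lambda,A)=1,\qquad \Psi_{q-2}(\lambda,A)=A\tag{2}$$
have a unique solution, and $C\ge\log\lambda>R_0$. Let $(u_j,t_j)$ be the unique minimizer in $\Psi_{q-j}$. Then $C=\log\lambda$ if and only if
$$(t_2/u_2)^{\alpha^2}\le L\,u_2.\tag{3}$$

**Remark 1.** For $p=1/2$, we have $q_1=1$ and $q_2=8.5$. Part (ii) then gives [1, Theorem 3] at $q=3$, and [6, Theorem 3] for $q\le8$. For $q=2$, parts (i) and (ii) recover [5]. The number of unknowns in (2) does not depend on $q$.

The next theorem makes the range explicit. Let $Q=\frac14p^{-1-1/p}$.

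**Theorem 3.** For every $p\le1/2$, we have $q_2>8$. If $p\le1/4$ and $q>q_2$, then (3) holds for $q\le Q$ and fails for $q\ge4Q+1$.

*Table I. Alphabet sizes for which Theorems 2 and 3 give the exact capacity.*

| $p$ | part (i) | part (ii) | part (iii) |
|---|---|---|---|
| $1/2$ | none | $2$ to $8$ | none |
| $1/4$ | $2$ to $4$ | $5$ to $22$ | $23$ to $256$ |
| $1/10$ | $2$ to $12$ | $13$ to $25$ | $26$ to $2.5\cdot10^{10}$ |

The encoder for parts (ii) and (iii) works in rounds of one or two channel uses. Let $y$ be the last output before the round.

**Encoder:**

1. If the state differs from $y$, send the state once and end the round.
2. Otherwise, either send $y$ twice, or send a symbol $x\ne y$.
3. If $x$ was delayed, either send it again or *withdraw* it by sending $y$.

The probabilities are given in Section IV. In part (ii), no symbol is withdrawn, and this is the scheme of [1], [4].

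For larger alphabets, let $Z,Z',K$ be independent, with $P(Z=k)=p\bar p^k$ and $P(Z'=k)=\bar pp^k$ for $k\ge0$, and $K\sim\mathrm{Bernoulli}(a)$. Put $M=1+Z+KZ'$ and
$$\Phi(x)=\max_{a\in[0,1]}\frac{H(M)-h\,(1/p+a/\bar p)+\mathbb E[M]\log x}{\mathbb E[M]+1}.$$

**Theorem 4.** If $0<p\le1/2$ and $q\ge2(p\bar p)^{-1/\bar p^2}$, then
$$\Phi(q-2)\le C\le\Phi(q)\le\Phi(q-2)+\log\frac q{q-2}.$$

**Remark 2.** For $p\le1/4$, we have $2(p\bar p)^{-1/\bar p^2}\le\frac{32}9p^{-2}<Q$. Hence Theorems 2–4 cover every alphabet. For $p\le1/10$, they give the capacity either exactly or to within $2\cdot10^{-10}$ bit.

## IV. A Q-graph for the Ising Channel

Put $b=p\lambda^{\bar p}$. Direct substitution gives
$$bL^{-\gamma}=(\lambda/\beta)^{\bar p+\gamma},\qquad bL^{\gamma}=(\lambda/\alpha)^{\bar p-\gamma},\qquad \bar p=\gamma\alpha^2,\qquad \bar p-\gamma=1-1/\alpha.\tag{4}$$

### A. The graph and the encoder

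Consider positive numbers $\lambda,A,u_j,E_j$, together with $t_j\ge1$ and $B_j\in[0,E_j]$, for $j=1,2$. Put
$$\delta_j=\sigma\bar p\,(t_j^p-t_j^{-\bar p}),\qquad A_1=1,\qquad A_2=A.$$
We call these parameters *balanced* if, for $j=1,2$,
$$u_j=A+\sigma t_j^{-\bar p}+\delta_j/p,\qquad B_j=(q-j)\sigma\bar p\,u_j^{-\bar p}\delta_j,\qquad E_j-B_j+(q-j)\sigma u_j^p=A_j,\tag{5}$$
$$B_j<E_j\ \Rightarrow\ E_j=\lambda^{-2},\qquad\qquad t_j>1\ \Rightarrow\ E_j=\eta(u_j,t_j).\tag{6}$$

The graph has three kinds of nodes. In each, $y$ is the last output.

- A *root* $[y]$ has class $j=1$.
- A node $[y,o,i]$, with $o\ne y$ and $i\in\{1,2\}$, has class $j=2$. These nodes and the roots are the *main* nodes.
- Each main node $v$ has a *waiting* node $v^*$, with the same $y,o,i,j$.

The $q-j$ symbols other than $y$ and $o$ are *fresh*. We assign labels $\ell(x)=u_j$ to fresh $x$, and $\ell(o)=t_i$.

The next node $g(v,y')$ after output $y'$ is defined as follows. From a main node $v$, output $y$ leads to $v^*$, and output $x\ne y$ leads to $[x]$. From $v^*$, a fresh output $x$ leads to $[x,y,j]$, while outputs $y$ and $o$ lead to $[y]$ and $[o]$. The initial node is $[s_0]$.

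Table II defines a measure $\mu_v(s,x)$ on state–input pairs, edge factors $c_v$, and weights $w_v$. Unlisted entries of $\mu_v$ are zero, and entries involving $o$ are absent in class 1.

*Table II.*

| | main node | waiting node |
|---|---|---|
| $\mu(y,y)$ | $E_j-B_j$ | $E_j-B_j$ |
| fresh $x$ | $\mu(y,x)=\sigma u_j^p$ | $\mu(x,x)=\sigma pu_j^{-\bar p}(A+\sigma t_j^{-\bar p})$, $\ \mu(x,y)=\sigma u_j^{-\bar p}\delta_j$ |
| symbol $o$ | $\mu(y,o)=\sigma t_i^{-\bar p}$, $\ \mu(o,o)=\delta_i$ | $\mu(o,o)=\sigma pt_i^{-\bar p}$ |
| $c(y)$ | $1$ | $E_j$ |
| $c(x)$, $x\ne y$ | $\sigma\bar p\,\ell(x)^p$ | $\sigma p\,\ell(x)^{-\bar p}$ |
| $w(y)$ | $1$ | $1/\lambda$ |
| $w(x)$, $x\ne y$ | $\lambda c(x)$ | $\lambda c(x)$ |

Let $z_v(s)=\sum_x\mu_v(s,x)$, $F_v=\sum_sz_v(s)$, and
$$T_v(y')=c_v(y')F_{g(v,y')}/F_v>0.$$
The *graph encoder* is $P(x|s,v)=\mu_v(s,x)/z_v(s)$.

**Lemma 1.** For balanced parameters, each $T_v$ is a probability distribution. Under the graph encoder, the state and the next output have conditional laws $z_v/F_v$ and $T_v$ given the past outputs, where $v$ is the current node.

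*Proof.* By induction, it suffices to check
$$\sum_s\mu_v(s,x)W(y'|x,s)=c_v(y')\,z_{g(v,y')}(x).\tag{7}$$
By (5), $z_{[y]}$ is the unit mass at $y$. The measure $z_{[y,o,i]}$ has mass $A+\sigma t_i^{-\bar p}$ at $y$ and $\delta_i$ at $o$. At a waiting node, each fresh symbol has mass $\sigma pu_j^p$.

At a main node, output $y$ leaves masses $E_j-B_j$, $p\sigma u_j^p$ and $p\sigma t_i^{-\bar p}$ at $y$, at each fresh symbol, and at $o$. This is $z_{v^*}$. A fresh output $x$ leaves mass $\bar p\sigma u_j^p$ at $x$. Output $o$ leaves mass $\bar p\sigma t_i^{-\bar p}+\delta_i=\sigma\bar pt_i^p$ at $o$.

At a waiting node, output $y$ leaves mass $E_j-B_j+(q-j)\bar p\sigma u_j^{-\bar p}\delta_j=E_j$ at $y$. A fresh output $x$ leaves the measure $\sigma pu_j^{-\bar p}z_{[x,y,j]}$. Output $o$ leaves mass $\sigma pt_i^{-\bar p}$ at $o$. These are all the cases of (7). ∎

### B. The duality gap

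Define
$$\Delta_v(s,x)=\sum_{y'}W(y'|x,s)\log\frac{W(y'|x,s)\,w_v(s)}{\lambda\,c_v(y')\,w_{g(v,y')}(x)}.$$
Let $v_n$ be the node after $n$ outputs, and let $T(y^N)=\prod_nT_{v_{n-1}}(y_n)$. For every encoder,
$$I_N=N\log\lambda+\sum_{n=1}^N\mathbb E\,\Delta_{v_{n-1}}(S_{n-1},X_n)-D(P_{Y^N}\|T)+O(1),\tag{8}$$
uniformly in the encoder. Indeed,
$$I_N+D(P_{Y^N}\|T)=\sum_n\mathbb E\log\frac{W(Y_n|X_n,S_{n-1})}{T_{v_{n-1}}(Y_n)},$$
and the bounded terms $\log\big(F_{v_n}/w_{v_n}(S_n)\big)$ telescope.

**Lemma 2.** We have $\Delta_v(s,x)=0$ except possibly in the following cases.

| case | node | pair | $\exp(\Delta/p^2)$ |
|---|---|---|---|
| (a) | main | $s,x,y$ distinct | $(\ell(s)/\ell(x))^{\alpha}/(Lu_1)$ |
| (b) | main | $s\ne y=x$ | $(\bar p^{1/p}\ell(s)/\lambda)^{\alpha}/(Lu_1)$ |
| (c) | waiting | $s,x,y$ distinct | $(\ell(x)/\ell(s))^{\alpha^2}/(L\ell')$ |
| (d) | waiting | $s\ne y=x$ | $(\eta(\ell(s),\ell')/E_j)^{1/\gamma}$ |
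| (e) | waiting | $s=y\ne x$ | $(\lambda^2E_j)^{-1/p}\,\ell(x)^{\alpha^2}/(b^{1/\gamma}Lu_1)$ |
| (f) | waiting | $s=x=y$ | $(\lambda^2E_j)^{-1/p^2}$ |

Here $\ell'=u_1$ if $s=o$. If $s$ is fresh, then $\ell'=u_2$ in (c) and $\ell'=t_j$ in (d).

*Proof.* Write $\omega(y',x)=\lambda c_v(y')w_{g(v,y')}(x)$. Let $s\ne y$ and $x\ne s$. Then
$$\omega(s,s)=w_v(s),\qquad \omega(s,x)=w_v(s)\,\bar p\lambda^{-p}(\ell')^p,$$
where $\ell'$ is the label of $x$ at $g(v,s)$. Hence $\Delta_v(s,s)=0$. The definition of $L$ gives
$$\Delta_v(s,x)=\bar p\log\frac{w_v(s)}{\omega(x,x)}-p^2\log(L\ell').$$
Since $\omega(y,y)$ equals $1$ at a main node and $\lambda E_j$ at a waiting node, this proves (a)–(d).

Now let $s=y\ne x$. At a main node, $\omega(y,x)=b\,\ell(x)^{-\bar p}$ and $\omega(x,x)=\bar p\lambda^{-p}\ell(x)^p$. These give $\Delta_v(y,x)=0$, and also $\Delta_v(y,y)=0$. At a waiting node, $\omega(y,x)=\lambda E_j\bar p\lambda^{-p}u_1^p$, which gives (e). Case (f) is immediate. ∎

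By (6), $\Delta_v$ vanishes on the support of $\mu_v$. Lemma 1 and (8) therefore give, for balanced parameters,
$$C\ge\log\lambda,\quad\text{with equality if all entries in Lemma 2 are at most }1.\tag{9}$$

## V. Analytic Solution

### A. Proof of Theorem 2(i)

Let $\lambda=1+(q-1)e^{-h}$. Let $T$ be the Markov law that repeats a symbol with probability $1/\lambda$ and moves to each other symbol with probability $e^{-h}/\lambda$. Then
$$H(Y^N)\le-\mathbb E\log T(Y^N)=N\log\lambda+h\,\mathbb E\,\#\{n\le N:Y_n\ne Y_{n-1}\}.$$
We have $Y_n=X_{k(n)}$ with $k(n)$ nondecreasing, so the output changes at most as often as the input. By (1), $C\le\log\lambda$.

Since $q_1-1=(\alpha-1)e^h$, the assumption $q\le q_1$ means $\lambda\le\alpha$. Consider
$$\frac{(1-1/\lambda)z}{(1-z/\lambda)(\bar p+pz)}.$$
Its coefficient of $z^k$ is a positive multiple of $\lambda^{-k}-(-\alpha)^{-k}\ge0$, and it equals $1$ at $z=1$. It is thus the generating function of a random integer $G\ge1$.

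Initially, and after each output change, draw $G$ and repeat the state $G-1$ times. Then send a uniformly chosen different symbol, and send it again if it is delayed. The time between output changes is $G+\mathrm{Bernoulli}(p)$, which is geometric with parameter $1-1/\lambda$. So the output has law $T$, and the input has at most one more change than the output. By (1), the rate is $\log\lambda$. ∎

The run-length channel in this argument is an additive-noise sticky channel. Such channels are studied in [11].

### B. Proof of Theorem 2(ii)

Let $\lambda_0$ solve $\nu(\lambda_0)=q$, that is, $\lambda_0^{-2}+(q-1)\lambda_0^{-1-p}=1$. Then
$$H_2(a)+(1-a)\log(q-1)-(1+p+\bar pa)\log\lambda_0=-D\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(\lambda_0^{-2})\big).$$
Hence $R_0=\log\lambda_0$ for every $q$.

Take $\lambda=\lambda_0$, $u_j=t_j=1$, $A=1-\sigma$, $E_j=\lambda^{-2}$ and $B_j=0$. These parameters are balanced. If $q_1\le q\le q_2$, then $\alpha\le\lambda\le\beta$. By (4), $bL^{-\gamma}\le1\le bL^\gamma$, and so $L\ge1$.

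Entries (a)–(c) are at most $1/L$. Entries (d), (e) and (f) equal $(bL^{-\gamma})^{1/\gamma}$, $(bL^\gamma)^{-1/\gamma}$ and $1$. Now apply (9). ∎

### C. The parameters of Theorem 2(iii)

**Lemma 3.** We have $q_2>\max\{8,\ 1/p+3\log(1/p)\}$.

*Proof.* We have $q_2>\beta^{1+p}\ge p^{-\theta}$, where $\theta=(1+p)/(p^2+\bar p^2)\ge1+3p$. Thus $q_2>p^{-1}\big(1+3p\log(1/p)\big)$.

Next, put $z=1-2p$. Then $\theta=(3-z)/(1+z^2)$ and $\log(1/p)\ge\log2+z+z^2/2$. For $0\le z\le1$,
$$(3-z)(\log2+z+z^2/2)-3(1+z^2)\log2\ \ge\ z(3-4\log2)\ \ge\ 0.$$
Hence $p^{-\theta}\ge8$. ∎

For the rest of Section V, assume $q>q_2$. In particular, $q\ge9$ and $q-2>1/p$.

**Lemma 4.** Equations (2) have a unique solution, and it yields balanced parameters with $E_j=\eta(u_j,t_j)\ge\lambda^{-2}$. With $\kappa=\alpha\bar p/(q-1)<1$, they satisfy
$$\lambda>\lambda_0>\beta,\qquad 1<t_1\le t_2,\qquad A+\sigma\le1,\qquad \sigma<\frac1{q-1},\qquad \sigma u_2^p\ge\frac1q,\tag{10}$$
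$$1\le u_2/u_1\le t_2/t_1,\qquad 0\le u_2-1\le\kappa(t_2-1).\tag{11}$$

*Proof.* *Existence.* The objective in $\Psi_m$ is strictly convex and coercive in $(\log u,\log t)$. So its minimizer is unique and $\Psi_m$ is continuous. It is strictly decreasing in $\lambda$. As a function of $A\ge0$, it is positive, increasing and concave. Taking $u=A$ and $t=1$ shows that it is $O(A^p)$ as $A\to\infty$.

Therefore $\Psi_{q-2}=A$ has a unique root $A(\lambda)$, which is continuous and decreasing. The function $\Psi_{q-1}(\lambda,A(\lambda))$ is strictly decreasing, exceeds $1$ for $\lambda\le1$, and tends to $0$. So (2) has a unique solution.

*Balance.* Put $E_j=\max(\lambda^{-2},\eta(u_j,t_j))$ and $\psi_j=\psi(u_j,t_j)$. Zero lies in the subdifferential at the minimizer. This gives $B_j\in[0,E_j]$, with $B_j=0$ if $\eta<\lambda^{-2}$ and $B_j=E_j$ if $\eta>\lambda^{-2}$, such that
$$B_j=(q-j)\sigma p\,u_j^{-\bar p}\big(u_j-A-\sigma t_j^{-\bar p}-\delta_j\big),\qquad B_j=(q-j)\sigma\bar p\,u_j^{-\bar p}\delta_j.$$
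These are the conditions in $\log u$ and $\log t$, respectively. They imply $t_j\ge1$ and $\psi_j=\sigma u_j^p-B_j/(q-j)$. Together with (2), they give (5) and (6).

*Inequalities.* Evaluating each objective at the other minimizer gives
$$\psi_1\le1-A\le\psi_2\le\sigma u_2^p,\qquad E_2\le E_1.\tag{12}$$
Let $\theta=A+\sigma$. Two applications of the weighted AM–GM inequality give $\psi_j\ge\sigma\theta^p$, strictly if $t_j>1$. If $\theta>1$, then $1\ge A+\psi_1>\theta$, which is impossible. So $\theta\le1$, and (12) gives $u_2\ge1$. Moreover,
$$\theta=\sigma+E_2+(q-2)\psi_2\ge\theta\big(\lambda^{-2}+(q-1)\sigma\big).\tag{13}$$
Hence $\lambda\ge\lambda_0>\beta$, $\sigma<1/(q-1)$ and $\lambda^2>q$.

If $t_j=1$, then $B_j=0$ and $u_j=\theta\le1$. By (4), $\lambda^2\eta(u_j,1)\ge bL^{-\gamma}>1$, which forces $B_j=E_j>0$. Thus $t_j>1$, $E_j=\eta(u_j,t_j)$, and (13) is strict. So $\lambda>\lambda_0$.

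By (5), (6) and (12), $1\le\lambda^{-2}+(q-1)\sigma u_2^p$. Since $\lambda^2>q$, this gives $\sigma u_2^p\ge1/q$.

Finally, $u_j=f(t_j)$, where
$$f(t)=A+\sigma\big(\alpha t^p-(\alpha-1)t^{-\bar p}\big)$$
is increasing and concave. Since $\eta(f(t),t)$ is strictly decreasing, $E_2\le E_1$ gives $t_1\le t_2$. We have $f(1)\le1$ and $f'(1)=\sigma\alpha\bar p\le\kappa$, which gives the second part of (11). Also $f(1)\ge(q-1)\sigma\ge f'(1)$, because $A\ge(q-2)\sigma u_2^p$. So $f(t)/t$ is nonincreasing for $t\ge1$, which gives the first part. ∎

Lemma 4 and (9) prove $C\ge\log\lambda>R_0$. Put $r=t_2/u_2$, so that $r>1$ by (11). Also put
$$k(t)=\sigma\alpha\bar p\,(t-1)\,t^{\gamma-\bar p}L^\gamma.$$
By (5),
$$(q-j)\,k(t_j)=B_j/E_j\le1.\tag{14}$$

### D. Sufficiency of (3)

Assume (3). Then $Lt_2\ge1$, so (14) gives $(q-2)\alpha\delta_2\le1$. By (5) and (10),
$$u_2\le1+\frac1{\bar p(q-2)}\le\frac97.\tag{15}$$

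**Lemma 5.** Under (3), $d:=\log(t_2/t_1)\le\frac{\alpha^2-1}{\alpha^2+1}\log r$.

*Proof.* We may assume $t_1<t_2$. Then $E_1>E_2\ge\lambda^{-2}$, so $B_1=E_1$. By (5) and (14),
$$(q-1)k(t_1)=1,\qquad (q-1)\sigma u_1^p=1.\tag{16}$$

*The case $\alpha\le5/4$ cannot occur.* Here $p\ge4/9$, so $\beta\le(9/4)^2\,2^{2/9}<6$. The quantity $L$ decreases in $\lambda$. Evaluating (4) at $\lambda=\beta$ therefore gives
$$L\le6^{(\alpha^2-1)/2},\qquad L^\gamma\le6^{1/10}<1.2.$$
Since $\alpha\bar p\le25/36$ and $(q-1)\sigma<1$, (16) gives $t_1>2.2$. By (15), $r>1.7$. Then (3) implies $1.7^{\alpha^2}<\frac97\,6^{(\alpha^2-1)/2}$. This requires $\alpha^2>1.7$, a contradiction.

*The case $\alpha>5/4$.* The derivative of $\log k$ with respect to $\log t$ is $\frac1{t-1}+\frac1\alpha$, which is decreasing. By (14) and (16), $k(t_2)/k(t_1)\le\frac{q-1}{q-2}$. Hence
$$d\le\frac1{q-2}\Big(\frac1{t_2-1}+\frac1\alpha\Big)^{-1}\le\frac{(1-1/t_2)\min(t_2,\alpha)}{q-2}.$$
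By (11), $\log r\ge1-u_2/t_2\ge(1-\kappa)(1-1/t_2)$. It therefore suffices to show
$$(q-2-\alpha\bar p)\,\frac{\alpha^2-1}{\alpha^2+1}\ge\min(t_2,\alpha).\tag{17}$$

For $5/4\le\alpha\le3$, the first factor is at least $7-3\alpha/4$. On this interval,
$$\frac{\alpha^2-1}{\alpha^2+1}\ge\frac{\alpha}{7-3\alpha/4},$$
because the left side is concave, the right side is convex, and the inequality holds at both endpoints. This proves (17).

For $\alpha\ge3$, the first factor equals $q-1/p-p$, which exceeds $3\log4-1/4$ by Lemma 3. So the left side of (17) exceeds $3$. On the other hand, $\sigma t_2^p\ge\sigma u_1^p=1/(q-1)$ and $(q-2)\alpha\delta_2\le1$. These give
$$1-\frac1{t_2}\le\frac{q-1}{(q-2)\alpha\bar p}\le\frac87\cdot\frac49,$$
so $t_2<3$. This again proves (17). ∎

By (11), $u_2/u_1\le e^d$. Lemma 5 and (3) now give
$$\frac{t_1}{u_2}=re^{-d}\ge1,\qquad \Big(\frac{t_1}{u_2}\Big)^{\alpha^2}\ge re^d\ge\frac{t_2}{u_1},\qquad Lu_1\ge r^{\alpha^2}e^{-d}\ge r^\alpha.\tag{18}$$
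The last step uses $\frac{\alpha^2-1}{\alpha^2+1}\le\alpha^2-\alpha$.

In particular, $u_1\le u_2\le t_1\le t_2$. The ratio of two labels at the same node is at most $r$, and $\ell(x)/u_j\le r$. Also $\ell(x)/\lambda\le r$, because $\lambda>2>u_2$. We can now check Lemma 2.

- Entries (a) and (b) are at most $r^\alpha/(Lu_1)\le1$.
- Entry (c) is at most $r^{\alpha^2}/(Lu_2)\le1$ for fresh $s$. For $s=o$, it is at most $1/(Lu_1)\le1$.
- Entry (d) equals $1$ for fresh $s$. For $s=o$, it equals $(t_2/u_1)(u_2/t_i)^{\alpha^2}$, which is at most $1$ by (18).
- The inequality $\lambda^2\eta(u_j,t_j)\ge1$ reads $b^{1/\gamma}\ge Lt_ju_j^{\alpha^2}$. So entry (e) is at most $r^{\alpha^2}/(Lt_j\cdot Lu_1)\le1$.
- Entry (f) is at most $1$, since $\lambda^2E_j\ge1$.

By (9), $C=\log\lambda$.

### E. Necessity of (3)

Suppose that (3) fails. By entry (c), $\Delta(s,o)>0$ at each node $[y,o,2]^*$ with $s$ fresh.

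Cut the output into cycles at the visits to roots. At a root, the state equals the last output. From $[y]$, the outputs $y,x_1,x_1,x_2,x_2$, with $y,x_1,x_2$ distinct, lead to $[x_2,x_1,2]^*$ without visiting a root. By Lemma 1, the state is then fresh with positive probability.

Modify the graph encoder as follows. Suppose that, five steps into a cycle, the node has the form $[y,o,2]^*$ and the state is fresh. With probability $\varepsilon$, send $o$, and send it again if it is delayed. The cycle then ends at $[o]$ with state $o$, and the second transmission has $\Delta=0$. So every gap incurred is nonnegative, and the expected gap per cycle is $\Delta_0\varepsilon$ for some $\Delta_0>0$. By symmetry, this does not depend on the starting root.

Let $T$ and $T_\varepsilon$ be the laws of the output word of a cycle before and after the modification. Then $T_\varepsilon=T+\varepsilon(T'-T'')$, where $0\le T''\le T$ and $T'$ is supported on finitely many words. Each of these words has positive $T$-probability. Thus $|T_\varepsilon/T-1|\le K_0\varepsilon$ for a constant $K_0$, and
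$$D(T_\varepsilon\|T)\le K_0^2\varepsilon^2.$$
Under $T$, every node leads to a root in one step with probability bounded below. So the mean cycle length is finite under both laws.

Let $J_N$ be the number of cycles started by time $N$. By Wald's identity, $\mathbb EJ_N$ grows at least linearly. Data processing and the chain rule give $D(P_{Y^N}\|T)\le K_0^2\varepsilon^2\,\mathbb EJ_N$. The sum of the gaps in (8) is at least $\Delta_0\varepsilon(\mathbb EJ_N-5)$. For small $\varepsilon$, (8) yields $C>\log\lambda$. This completes the proof of Theorem 2. ∎

**Remark 3.** At $p=1/2$, the inequality $\lambda^2E_2\ge1$ reads $L\sqrt{u_2t_2}\le1$. Hence $Lu_2\le1<r$, and (3) fails for every $q\ge9$.

### F. Proof of Theorem 3

The first claim is part of Lemma 3. Let $p\le1/4$. Write $u=u_2$, $t=t_2$ and $\rho=(Lu)^{1/\alpha^2}$, so that (3) reads $r\le\rho$. Note that
$$k(t)=\alpha\bar p\cdot\sigma u^p\cdot r^{p+\gamma}(1-1/t)\,\rho^{\bar p}.\tag{19}$$

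*Suppose that $q\le Q$.* By (10), $\lambda^{1+p}\le qu^p\le qu^{1+p}$. Hence
$$\rho\ge\bar p^{-1}e^{z/\alpha^2},\qquad\text{where}\quad z=\log\bar p+\frac{\log(4Q/q)}{1+p}.$$
The function $\log4+(1+p)\log\bar p-1.08(1-p^2)$ is decreasing on $(0,1/4]$ and positive at $1/4$. Therefore
$$\frac z{\bar p}-1\ge0.08+\log\frac Qq\ge\frac2{p(q-2)}.$$
For the last inequality, use $pQ\ge64$ and distinguish three cases.

- If $pq\ge32$, the right side is below $0.08$.
- If $8\le pq<32$, it is below $0.27$, while $Q/q>2$.
- If $pq<8$, it is below $2$, while $Q/q>8$.

It follows that $\rho>1$ and
$$\alpha\bar p(\rho-1)\ge1+p\Big(\frac z{\bar p}-1\Big)\ge\frac q{q-2}.$$
If $r>\rho$, then (10) and (19) give $(q-2)k(t)>\frac{q-2}q\alpha\bar p(\rho-1)\ge1$. This contradicts (14), so (3) holds.

*Suppose that $q\ge4Q+1$ and that (3) holds.* By (10), $\lambda>p^{-1/p}$, so $L<\bar p^{1-\alpha^2}$. Since $q-2\ge2/p^2$, (15) gives $u\le1+\gamma/2\le1/\bar p$. Hence $r\le\rho\le1/\bar p$, and
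$$\lambda^2E_2=b\,u^{-\bar p}\rho^{-\bar p}r^{-\gamma}\ge p^{1-\alpha}\bar p^3>1.$$
So $B_2=E_2$. This means $(q-2)k(t)=1$ and $(q-2)\sigma u^p=A<1$. By (19),
$$\bar p^\gamma<\alpha(1-\bar p/u)\le\alpha(p+\gamma/2)=1-p/2.$$
But $\bar p^\gamma\ge1-\gamma p/\bar p\ge1-p/9$, a contradiction. ∎

## VI. Bounds for Larger Alphabets

This section proves Theorem 4. Its last inequality is immediate from the definition of $\Phi$.

### A. Lower bound

Call an output a *repeat* if it equals the previous output, and a *change* otherwise. A *new draw* is an input chosen uniformly among the symbols that differ from the state and the last output.

The encoder sends new draws, with one exception. After each repeat, it draws an independent copy of $K$. If $K=0$, it first sends the state once.

After a repeat, the state differs from the last output. It takes $1+KZ'$ uses, all of them changes, until the two agree. Then there are $Z$ more changes, followed by a repeat. So consecutive repeats are separated by independent copies of $M$ changes. Each such cycle contains $1/p+a/\bar p$ input changes on average. The repeat indicators form a renewal process, whose entropy rate is $H(M)/(\mathbb EM+1)$.

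Now condition on the copies of $K$ and on the channel's delay indicators. These determine the repeat indicators. Each change shows a new draw for the first time, and all earlier outputs are earlier inputs. Given those inputs, the draw is uniform on at least $q-2$ symbols. Hence $H(Y^N)$ is at least the entropy of the repeat indicators plus $\log(q-2)$ times the expected number of changes. By (1), $C\ge\Phi(q-2)$.

### B. Upper bound

Let $a$ attain $\Phi=\Phi(q)\ge0$. The corresponding law of $M$ is
$$\tau(m)=p\bar p^{m-1}\Big(1-a+a\bar p\sum_{i=0}^{m-1}\alpha^{-i}\Big),\qquad m\ge1.$$
The bracket is concave in $m$ and lies in $[\bar p,m]$. So $\tau$ is log-concave and $\tau(1)\ge p\bar p$.

Parse the output into cycles. The first symbol of a cycle is arbitrary, and the cycle ends at its first later repeat. Give a cycle of length $m+1$ the test probability $\tau(m)q^{-1}(q-1)^{1-m}$, which is at least $\tau(m)q^{-m}$. Define its *score* as
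$$G(m)=-\log\tau(m)+m\log q-(m+1)\Phi,$$
minus $h$ for each input change in the cycle. We show that the expected score is nonpositive for every encoder and every starting state.

Put
$$U_k=\mathbb E\,G(k+Z)-h/p,\qquad V_k'=\mathbb E\,U_{k+1+Z'}-h/\bar p,\qquad V_k=\max(U_{k+1},V_k').$$
The sequences $G$ and $U$ are convex, and
$$U_k=-h+pG(k)+\bar pU_{k+1},\qquad V_k'=-h+pV_{k+1}'+\bar pU_{k+1}.\tag{20}$$
We need three further facts.

*First, $G(k)\le U_k$ for $k\ge1$.* We have $H(M)\le\log2+h/p+ah/\bar p$ and $\mathbb EM+1\le1/(p\bar p)$. Hence $\log q-\Phi\ge p\bar p\log(q/2)$. Gibbs' inequality gives $-\mathbb E\log\tau(1+Z)\ge H(Z)=h/p$. By the assumption on $q$,
$$U_1-G(1)\ge\log\tau(1)+\alpha(\log q-\Phi)\ge\log(p\bar p)+\bar p^2\log(q/2)\ge0.$$
By convexity, $U_k-G(k)$ is nondecreasing, which proves the claim. By (20), we also get $G(k)\le U_{k+1}$.

*Second, $-h+pV_{k+1}+\bar pU_{k+1}\le V_k$ for $k\ge0$.* If $V_{k+1}=V_{k+1}'$, this follows from (20). Otherwise, convexity gives
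$$U_{k+2}>V_{k+1}'\ge U_{k+2}+(U_{k+2}-U_{k+1})/\alpha-h/\bar p.$$
So $p(U_{k+2}-U_{k+1})<h$, and the left side of the claim is less than $U_{k+1}$.

*Third, $V_0\le0$.* As a function of the Bernoulli parameter $a'\in[0,1]$, the quantity
$$H(M)-h(1/p+a'/\bar p)+\mathbb E[M]\log q-(\mathbb E[M]+1)\Phi$$
attains its maximum value $0$ at $a'=a$. Its tangent there is $(1-a')U_1+a'V_0'$. This tangent is nonpositive on $[0,1]$, which proves the claim.

After $k\ge1$ outputs of an unfinished cycle, assign the value $U_k$ if the state equals the last output, and $V_k$ otherwise. The possible inputs give the following expected values after one more step, including the charge $h$.

| state | input | expected value |
|---|---|---|
| equals last output | the state | $G(k)\le U_k$ |
| equals last output | another symbol | $-h+pG(k)+\bar pU_{k+1}=U_k$ |
| differs | the state | $U_{k+1}\le V_k$ |
| differs | a third symbol | $-h+pV_{k+1}+\bar pU_{k+1}\le V_k$ |
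| differs | the last output | $-h+pV_{k+1}+\bar pG(k)\le V_k$ |

At the first use of a cycle, the third and fourth expressions apply with $k=0$, whatever the state. Cycle lengths have geometric tails under every encoder, and the values grow at most linearly in $k$. By optional stopping, the expected score is at most $V_0\le0$.

Finally, extend any length-$N$ encoder by repeating its last input until the current cycle ends. This takes at most two uses and adds no input change. The extended output words form a prefix-free set, so their test probabilities sum to at most one. By (1),
$$I_N\le(N+2)\Phi+\mathbb E[\text{total score}]\le(N+2)\Phi.$$
Hence $C\le\Phi(q)$. ∎

## VII. Conclusions

For $p\le1/2$, the feedback capacity of the Ising channel has a closed form for all $q\le q_2$, which includes all $q\le8$. Above $q_2$, withdrawing delayed symbols strictly improves on retransmission, and the resulting encoder is optimal exactly when (3) holds. For $p\le1/4$, this settles every alphabet up to $\frac14p^{-1-1/p}$, and Theorem 4 determines the remaining capacities to within $\log\frac q{q-2}$.

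The exact capacity when (3) fails is not determined here. This includes $p=1/2$ with $q\ge9$. The case $p>1/2$ is also outside our results.
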